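# Long-Horizon Deterministic Approximation of Imitation Dynamics with Memory, with Sharp Rates near Stable Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydogmus and Kang (2023) proved that a large population of $N$ imitating agents with memory deviates by $\varepsilon$ from a delay differential equation before time $T$ with probability at most $2d\exp(-cN\varepsilon^2)$, where $d$ is the number of strategies. Their constant $c$ decays exponentially in $T$. For Lipschitz protocols with a smooth mean field, we identify the best constant in the limit of small $\varepsilon$. It stays bounded below in $T$ if the solution converges to a linearly stable equilibrium. If the solution converges to a linearly stable cycle, we prove the bound $C\exp(-cN\varepsilon^2/(1+T))$ for all $N$, $T$ and $\varepsilon$. When the phase variance of the cycle is positive, we also find the exact exponent for small fixed $\varepsilon$ and $1\ll T\ll N$, and we show that the two models separate after a mean time of order $N\varepsilon^2$. The order $1/T$ cannot be improved for any solution whose limit set contains no equilibrium, provided that the probabilities of the possible steps are bounded below near the solution. In the delayed Hawk–Dove game, the lifetime of the approximation near the attractor falls from at least exponential to linear in $N$ just after the Hopf bifurcation.

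## 1 Introduction

Evolutionary game theory describes how strategies spread through large populations whose members interact repeatedly. Its standard models, such as the replicator equations, are deterministic (see, *e.g.*, Hofbauer and Sigmund, 1998), while the populations they represent are finite and revise their strategies at random. For memoryless agents the two descriptions are connected by fluid limit theorems (Kurtz, 1970; Darling and Norris, 2008). Benaïm and Weibull (2003) proved that a deviation of fixed size on a bounded time interval is exponentially unlikely in the population size. Sandholm and Staudigl (2018) obtained a large deviation principle for protocols with positive choice probabilities.

Agents who act on past information lead to delayed dynamics, and the delay can replace a stable equilibrium by sustained oscillations (Alboszta and Miękisz, 2004; Wang et al., 2017). Approximations of delayed birth–death processes on bounded intervals were studied by Gupta et al. (2014). For imitation with memory, Aydogmus and Kang (2023, Theorem 1) showed that the maximal deviation $D(T)$ from the delay equation on $[0,T]$ satisfies, for large $N$,

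$$\Pr[D(T)\ge\varepsilon]\le 2d\exp(-cN\varepsilon^2). \tag{1}$$

Their constant $c$ is proportional to $e^{-2KT}/T$, where $K$ is a Lipschitz constant. Thus (1) is informative only up to times of order $\log N$, whatever the deterministic solution does.

More is known without memory. Moderate deviations of density-dependent chains were studied by Xue (2019) and Pardoux (2020), and Prodhomme (2020) treated very long times near a stable equilibrium. For finite-dimensional diffusions near a stable cycle, Giacomin et al. (2018) proved that the phase error converges, on the appropriate time scale, to a Brownian motion with drift. Bressloff and MacLaurin (2020) showed that Markov jump processes stay near such a cycle for exponentially long times. For a different class of models with memory, Le Meur (2026) obtained propagation of chaos uniformly in time under suitable assumptions.

Here we ask how the best constant in (1) depends on $T$. For a smooth mean field, we express its small-$\varepsilon$ limit through the linearized delay equation. This extends the Markovian picture and settles the order of the constant near linearly stable equilibria. Our main result concerns linearly stable cycles. There the factor $e^{-2KT}$ can be removed, for all $N$, $T$ and $\varepsilon$ at once. If the phase variance is positive, we obtain the exact exponent for small fixed $\varepsilon$ throughout the range $1\ll T\ll N$. We know of no earlier statement of these tail asymptotics for population processes, even without memory. Finally, under a positivity condition on the protocol but with no stability or differentiability assumption, we prove that a solution whose limit set contains no equilibrium cannot do better than a stable cycle.

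Two ideas are borrowed. Near a cycle we use the asymptotic phase as a coordinate, as Giacomin et al. (2018) do for diffusions. In our setting the phase is a function of a whole history, and a revision perturbs only the last instant of that history. For the lower bound we compare the process with a slowed copy of itself. Time rescaling of this kind underlies the kinetic uncertainty relation of Di Terlizzi and Baiesi (2019), a variance inequality which Zheng and Lu (2026) extended to jump processes with memory.

Section 2 sets up the model, and Section 3 states the approximation results and their consequences for separation times. Section 4 applies them to delayed replicator equations and the Hawk–Dove game. A discussion follows in Section 5, and all proofs are collected in Section 6.

## 2 Notation and the Model

Fix $d\ge2$ and a memory length $r\ge0$. Let $\Delta\subset\mathbb R^d$ be the unit simplex, with vertices $e_1,\dots,e_d$, and let $H=\{v:\sum_i v^i=0\}$. Superscripts $i,j$ denote coordinates. Vectors carry the maximum norm and functions the supremum norm. Put

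$$\mathcal C=C([-r,0],\Delta),\qquad E=C([-r,0],H).$$

The history of a path $y$ at time $t$ is $y_t(\theta)=y(t+\theta)$, $-r\le\theta\le0$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the model and its initial function, but not on $N$, $T$ or $\varepsilon$.

### 2.1 Stochastic model

Let $\delta=1/N$ and $\mathbb T=\{0,\delta,2\delta,\dots\}$. The interpolated population profile $Y$ starts from a deterministic history $Y_0\in\mathcal C$ with $NY(0)\in\mathbb Z^d$. It evolves by

$$Y(\tau+s)=Y(\tau)+s\,\xi_\tau,\qquad \tau\in\mathbb T,\quad 0\le s\le\delta .$$

Given the past $\mathcal F_\tau$, the step $\xi_\tau$ equals $e_i-e_j$ with probability $p^N_{ij}(Y_\tau)$ for $i\ne j$, and equals $0$ otherwise. The limiting protocol is denoted by $p_{ij}$. Both families consist of nonnegative functions on $\mathcal C$ with sum at most one, and $p^N_{ij}(\psi)=p_{ij}(\psi)=0$ when $\psi^j(0)=0$. The following is assumed throughout.

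**(H1)** There are $K\ge2$ and $\phi\in\mathcal C$ such that all $p^N_{ij}$ and $p_{ij}$ are $K$-Lipschitz, and $|p^N_{ij}-p_{ij}|\le K\delta$ on 2-Lipschitz histories. Moreover, $Y_0$ is 2-Lipschitz and $\|Y_0-\phi\|\le K\delta$.

The dependence on $N$ allows agents to read the history only at revision times, as in Aydogmus and Kang (2023). The mean of a step, and the variance of a linear functional $g$ on $H$ applied to it, are

$$F(\psi)=\sum_{i\ne j}p_{ij}(\psi)(e_i-e_j),\qquad Q(\psi,g)=\sum_{i\ne j}p_{ij}(\psi)\,g(e_i-e_j)^2-g(F(\psi))^2 .$$

Define $F^N$ and $Q^N$ in the same way from $p^N$, and put $\bar\xi_\tau=\xi_\tau-F^N(Y_\tau)$. We enlarge $K$ so that $F$ is $K$-Lipschitz and $\|F^N-F\|\le K\delta$ on 2-Lipschitz histories. For such a history $\psi$,

$$0\le Q(\psi,g)\le\|g\|^2,\qquad |Q^N(\psi,g)-Q(\psi',g)|\le C\|g\|^2(\delta+\|\psi-\psi'\|). \tag{2}$$

### 2.2 Mean-field equations and their linearization

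The mean-field equation $\dot x(t)=F(x_t)$ generates a semiflow $\Phi_t$ on $\mathcal C$ (Aydogmus and Kang, 2023, Lemma 1). By Grönwall's lemma, $\Phi_t$ is $e^{Kt}$-Lipschitz. We write $x$ for the solution with $x_0=\phi$. Both $x$ and $Y$ are 2-Lipschitz on $[-r,\infty)$ and 1-Lipschitz on $[0,\infty)$.

Some results need smoothness of $F$, though not of the individual $p_{ij}$.

**(H2)** $F$ extends to a $C^3$ map from the affine space $\mathcal C+E$ to $H$, with derivatives bounded on bounded sets.

Under (H2) we let $K$ also bound $D^2F$ on $\mathcal C$. The equation $\dot y(t)=DF(x_t)y_t+h(t)$ has the solution

$$y(t)=V(t)y_0+\int_0^tR(t,s)h(s)\,ds, \tag{3}$$

where $V(t):E\to H$ solves the homogeneous problem and $R(t,s):H\to H$ is the fundamental solution (Hale and Verduyn Lunel, 1993, Chapter 6). With $R^i$ the $i$th coordinate of $R$, set

$$\sigma^2(T)=\max_i\sup_{t\le T}\int_0^tQ\big(x_s,R^i(t,s)\big)\,ds,$$

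$$L(T)=\sup_{t\le T}\Big(\|V(t)\|+\sup_{s\le t}\|R(t,s)\|+\int_0^t\|R(t,s)\|\,ds\Big).$$

An equilibrium is *linearly stable* if all characteristic roots of its linearization on $H$ have negative real part. A *cycle* is a nonconstant periodic solution $\gamma$. We write $\omega$ for its minimal period and $\Gamma=\{\gamma_a:a\in\mathbb R\}$ for its orbit. The cycle is *linearly stable* if the Floquet multiplier 1 is algebraically simple and all other multipliers lie in the open unit disc.

We need a quantitative form of the classical asymptotic phase (see Guckenheimer, 1975, for ordinary differential equations).

**Lemma 1.** *Assume (H2) and let $\gamma$ be a linearly stable cycle. There are $\rho_0,\kappa>0$ such that, on $U=\{\psi\in\mathcal C+E:\operatorname{dist}(\psi,\Gamma)<\rho_0\}$, the semiflow is defined for all $t\ge0$ and the following hold.*

*(a) There is a Lipschitz $C^2$ map $\Theta:U\to\mathbb R/\omega\mathbb Z$ with bounded first and second derivatives. It satisfies $\Theta(\gamma_a)=a$, and $\Theta(\Phi_t\psi)=\Theta(\psi)+t$ whenever $\psi,\Phi_t\psi\in U$.*

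*(b) The map $G_t(\psi)=\Phi_t\psi-\gamma_{\Theta(\psi)+t}$ vanishes on $\Gamma$ and is $Ce^{-\kappa t}$-Lipschitz on $U$.*

Section 6.1 contains a proof. To describe the effect of one revision on the phase, put $\iota_\delta(\theta)=(1+\theta/\delta)_+$ and define, for $v\in H$,

$$q_\delta(\psi)v=D\Theta(\psi)[\iota_\delta v],\qquad q(a)=\lim_{\delta\to0}q_\delta(\gamma_a).$$

The limit exists because $D\Theta(\gamma_a)$ is represented by a finite measure, whose mass at $0$ is $q(a)$. The maps $a\mapsto q_\delta(\gamma_a)$ have a common Lipschitz constant, so the convergence is uniform and $q$ is Lipschitz. The function $q$ is the phase response of the cycle (compare Kotani et al., 2012). The *phase variance* is

$$\sigma_\gamma^2=\frac1\omega\int_0^\omega Q(\gamma_a,q(a))\,da .$$

## 3 From Bounded to Long Horizons

We measure the quality of the approximation by the maximal deviation and by the *separation time*:

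$$D(T)=\max_{0\le t\le T}\|Y(t)-x(t)\|,\qquad T_\varepsilon=\inf\{t\ge0:\|Y(t)-x(t)\|\ge\varepsilon\}.$$

Let $c_-(\varepsilon,T)$ and $c_+(\varepsilon,T)$ be the lower and upper limits, as $N\to\infty$, of $-(N\varepsilon^2)^{-1}\log\Pr[D(T)\ge\varepsilon]$. For all large $N$, inequality (1) holds if $c<c_-$ and fails if $c>c_+$.

### 3.1 The best constant in the approximation

Fix $\rho>0$ and let $\mathcal U_\rho=\{\psi\in\mathcal C:\inf_{t\ge0}\|\psi-x_t\|\le\rho\}$. The sensitivity of the semiflow near the solution is measured by

$$\Lambda(T)=1+\sum_{n=0}^{\lfloor T\rfloor}\ \sup_{n\le t\le n+1}\operatorname{Lip}\big(\Phi_t|_{\mathcal U_\rho}\big).$$

**Theorem 1.** *The following hold for all $N$ and $T>0$, with $c,C$ depending only on $d$ and $K$.*

*(a) If $0<\varepsilon\le\rho/2$, then*
$$\Pr[D(T)\ge\varepsilon]\le2d(1+T)\exp\big(-cN\varepsilon^2/\Lambda(T)^2\big).$$

*(b) Under (H2), if $N^{-1/2}\le\varepsilon\le c/L(T)$, then*
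$$\Pr[D(T)\ge\varepsilon]\le2d\Big(1+\frac T{\varepsilon^2}\Big)\exp\Big(-\frac{N\varepsilon^2}{2\sigma^2(T)+CL(T)^3\varepsilon}\Big).$$

*(c) Under (H2), with the convention $1/0=\infty$,*
$$\lim_{\varepsilon\to0}c_-(\varepsilon,T)=\lim_{\varepsilon\to0}c_+(\varepsilon,T)=\frac1{2\sigma^2(T)} .$$

See Section 6.3 for the proof. Of the regularity of the protocol, part (a) uses only the Lipschitz continuity of $F$ and the bound on $F^N-F$. Since $\Lambda(T)\le Ce^{KT}$, taking $\rho=2$ recovers (1) for large $N$.

Exponential decay of the best constant does occur. If $r=0$, $d=2$ and $x$ rests at an equilibrium with eigenvalue $\mu>0$ and positive step variance, then $\sigma^2(T)$ is proportional to $e^{2\mu T}-1$. Longer horizons therefore require information about the dynamics.

### 3.2 Approximation near a stable cycle

A phase error $a$ produces the deviation $\nu(a)=\max_t\|\gamma(t+a)-\gamma(t)\|$. For small $\varepsilon$, let $a(\varepsilon)$ be the smallest positive solution of $\nu(a)=\varepsilon$. Then $a(\varepsilon)\sim\varepsilon/v_\gamma$ as $\varepsilon\to0$, where $v_\gamma=\max_t\|\dot\gamma(t)\|$. Let $B$ be a standard Brownian motion. The following is our main result.

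**Theorem 2.** *Assume (H2), and suppose that $\operatorname{dist}(x_t,\Gamma)\to0$ for a linearly stable cycle $\gamma$.*

*(a) For all $N$, $T>0$ and $\varepsilon>0$,*
$$\Pr[D(T)\ge\varepsilon]\le C\exp\Big(-\frac{cN\varepsilon^2}{1+T}\Big).$$

*Suppose also that $\sigma_\gamma>0$. There is $\varepsilon_0>0$ for which the next two statements hold. In both, $N\to\infty$, $T=T_N\to\infty$, $\varepsilon=\varepsilon_N\in(0,\varepsilon_0]$ and $\lambda=a(\varepsilon)\sqrt{N/T}/\sigma_\gamma$.*

*(b) If $\lambda\to\infty$, then*
$$\log\Pr[D(T)\ge\varepsilon]=-(1+o(1))\,\frac{N\,a(\varepsilon)^2}{2\sigma_\gamma^2\,T}.$$

*(c) If $\varepsilon\to0$ and $\lambda\to\lambda_0\in(0,\infty)$, then $\Pr[D(T)\ge\varepsilon]\to\Pr[\max_{[0,1]}|B|\ge\lambda_0]$.*

We prove this in Section 6.4. For fixed $\varepsilon$, part (a) extends the horizon of (1) from order $\log N$ to every $T=o(N)$. For fixed $\varepsilon\le\varepsilon_0$, part (b) gives the exact exponent whenever $1\ll T\ll N$. In particular, $T\,c_\pm(\varepsilon,T)\to a(\varepsilon)^2/(2\sigma_\gamma^2\varepsilon^2)$ as $T\to\infty$.

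### 3.3 A lower bound for solutions that keep moving

The next result needs neither (H2) nor stability. It requires that every possible step remain reasonably likely near the solution.

**(H3)** There are $\rho,p_*>0$ such that, for every $N$, each $p^N_{ij}$ either vanishes identically or is at least $p_*$ on $\mathcal U_\rho$. Also $1-\sum_{i\ne j}p^N_{ij}\ge p_*$ on $\mathcal U_\rho$.

**Theorem 3.** *Assume (H3).*

*(a) Let $t\ge1$ and $v=\|\dot x(t)\|>0$. If $K/N\le\varepsilon\le\min\{\rho,v^2/(24K)\}$, then*
$$\Pr[D(t)\ge\varepsilon]\ge c\exp\Big(-\frac{CN\varepsilon^2}{v^2t}\Big),$$
*where $c,C$ do not depend on $t$ or $v$.*

*(b) Suppose that the limit set of $(x_t)$ as $t\to\infty$ contains no equilibrium. Then there are $T_1,\varepsilon_1>0$ such that, for $T\ge T_1$ and $K/N\le\varepsilon\le\varepsilon_1$,*
$$\Pr[D(T)\ge\varepsilon]\ge c\exp(-CN\varepsilon^2/T).$$

The proof occupies Section 6.5. Part (b) applies equally to periodic, quasiperiodic and chaotic solutions that satisfy its hypotheses. Within this class, the order $1/T$ attained in Theorem 2(a) is the best possible.

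### 3.4 Results on separation times

The theorems determine how long the two models stay together. We begin with equilibria.

**Corollary 1.** *Assume (H2), and suppose that $x$ converges to a linearly stable equilibrium. Then $\sigma_\infty^2=\sup_T\sigma^2(T)$ is finite. For all $T$ and $N^{-1/2}\le\varepsilon\le c$,*
$$\Pr[T_\varepsilon\le T]\le2d\Big(1+\frac T{\varepsilon^2}\Big)\exp\Big(-\frac{N\varepsilon^2}{2\sigma_\infty^2+C\varepsilon}\Big).$$
*Hence, for small fixed $\varepsilon$, we have $T_\varepsilon\ge\exp(cN\varepsilon^2)$ with probability tending to one.*

Near a cycle the time scale is much shorter.

**Corollary 2.** *Under the hypotheses of Theorem 2, including $\sigma_\gamma>0$,*
$$cN\varepsilon^2\le \mathbb E[T_\varepsilon]\le CN\varepsilon^2$$
*whenever $\varepsilon$ is small enough and $N\varepsilon^2$ is large enough. If $\varepsilon\to0$ and $N\varepsilon^2\to\infty$, then $\sigma_\gamma^2v_\gamma^2T_\varepsilon/(N\varepsilon^2)$ converges in law to the exit time of $B$ from $(-1,1)$.*

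Both corollaries are proved in Section 6.6.

## 4 Delayed Replicator Equations

### 4.1 Imitation rules with discrete and distributed delays

Let $A$ be a payoff matrix and $m$ a probability measure on $[-r,0]$. The remembered payoff of strategy $i$ is $f_i(\psi)=e_i\cdot A\int\psi\,dm$. We scale $A$ so that $|f_i-f_j|\le1$ on $\mathcal C$. The replicator rule considered by Aydogmus and Kang (2023) is

$$p_{ij}(\psi)=\psi^i(0)\psi^j(0)\,[f_i(\psi)-f_j(\psi)]_+ . \tag{4}$$

Rounding the delays toward zero to multiples of $\delta$ gives protocols $p^N$ as required in (H1). Although (4) is not differentiable, its mean field

$$F^i(\psi)=\psi^i(0)\Big(f_i(\psi)-\sum_j\psi^j(0)f_j(\psi)\Big)$$

is polynomial, so (H2) holds. The condition on the phase variance is automatic for interior cycles.

**Proposition 1.** *Under rule (4), every linearly stable cycle in the interior of $\Delta$ has $\sigma_\gamma>0$.*

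This is shown in Section 6.7. Rule (4) generally violates (H3). The local update rule of Traulsen et al. (2005),

$$p_{ij}(\psi)=\tfrac12\psi^i(0)\psi^j(0)\big(1+\beta(f_i(\psi)-f_j(\psi))\big),\qquad0<\beta<1,$$

has mean field $\beta F$. It satisfies (H3) along every solution that stays away from the boundary.

### 4.2 The Hawk–Dove game

Take two strategies, rule (4) and a single delay $r$. If $z$ is the share of the first strategy, the payoff difference in a Hawk–Dove game is $k(z_*-z(t-r))$, with $k>0$ and $0<z_*<1$. Thus

$$\dot z(t)=k\,z(t)(1-z(t))\,(z_*-z(t-r)). \tag{5}$$

Put $r_c=\pi/(2kz_*(1-z_*))$. The simulations of Aydogmus and Kang (2023) use $k=3/2$ and $z_*=1/3$, for which $r_c=3\pi/2$.

**Proposition 2.** *There is $r_1>r_c$ for which the following hold.*

*(i) If $r<r_c$ and $z(t)\to z_*$, then for small fixed $\varepsilon$ we have $T_\varepsilon\ge\exp(cN\varepsilon^2)$ with probability tending to one.*

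*(ii) If $r_c<r<r_1$, then (5) has a linearly stable interior cycle. All conclusions of Theorem 2 and Corollary 2 hold for solutions attracted to it. In particular, $\mathbb E[T_\varepsilon]$ is of order $N$ for small fixed $\varepsilon$.*

The proof is also in Section 6.7.

## 5 Conclusion and Discussion

For smooth mean fields, the dependence of (1) on the horizon reflects the deterministic dynamics. For small $\varepsilon$, the best constant is bounded below near a linearly stable equilibrium. It is of order $1/T$ near a linearly stable cycle with positive phase variance. In the second case the population keeps oscillating with the predicted shape for an exponentially long time, as Lemma 2 and (9) below show. What is lost after a time of order $N$ is the timing of the oscillation.

Our results have three limitations. Theorem 3 needs (H3), so for rule (4) the lower bound of order $1/T$ is proved only near stable cycles. We do not identify the limit law of $T_\varepsilon/N$ for fixed $\varepsilon$, where a phase drift can appear that depends on the terms of order $1/N$ left unspecified by (H1). Finally, we verify linear stability of the Hawk–Dove cycle only near the bifurcation. For larger delays it remains a hypothesis of Theorem 2.

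## 6 Proofs

### 6.1 Proof of Lemma 1

Let $\omega'\ge r$ be a positive multiple of $\omega$, and put $\Pi=\Phi_{\omega'}$. We use the following standard facts (Hale and Verduyn Lunel, 1993, Chapters 2 and 8). Near $\Gamma$, the maps $\Phi_t$ with $0\le t\le\omega'$ are $C^3$ and have uniformly bounded first and second derivatives. The curve $a\mapsto\gamma_a$ is $C^3$. For each $a$ there is a splitting $E=\mathbb R\dot\gamma_a\oplus E_a$, invariant under the compact operator $D\Pi(\gamma_a)$, whose restriction to $E_a$ has spectral radius less than one.

Near $\gamma_a$ use the chart $(s,w)\mapsto\gamma_{a+s}+w$, with $w\in E_a$. Since $\Pi$ fixes every point $(s,0)$, Taylor's formula with integral remainder puts it in the form

$$(s,w)\mapsto\big(s+f(s,w)w,\ g(s,w)w\big).$$

Here $f$ and $g$ are operator-valued $C^2$ maps, with bounded derivatives near the origin. In an equivalent norm on $E_a$ we have $\|g\|\le\beta<1$ there. Iterates $(s_n,w_n)$ starting close to the origin therefore stay in the chart, with $\|w_n\|\le\beta^n\|w_0\|$ and $|s_{n+1}-s_n|\le C\beta^n\|w_0\|$.

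Differentiate with respect to the initial point, and put $a_n=\|Ds_n\|$, $b_n=\|Dw_n\|$. Then

$$\|Ds_{n+1}-Ds_n\|\le C_0b_n+C\beta^n(a_n+b_n),\qquad b_{n+1}\le\beta b_n+C\beta^n(a_n+b_n). \tag{6}$$

The quantity $h_n=a_n+C_0b_n/(1-\beta)$ satisfies $h_{n+1}\le(1+C\beta^n)h_n$, so it is bounded. By (6), both $b_n$ and $\|Ds_{n+1}-Ds_n\|$ decay geometrically.

The second derivatives satisfy (6) with an additional term bounded by $C(\beta^nh_n^2+b_nh_n)$. This term decays geometrically, so the same argument applies. Hence $(s_n,w_n)\to(s_\infty,0)$ geometrically in $C^2$.

Set $\Theta=a+s_\infty$. The local definitions agree, because $\Theta$ is characterized by $\Pi^n\psi\to\gamma_{\Theta(\psi)}$. This characterization also gives the identities in (a). Finitely many charts cover $\Gamma$, so the estimates are uniform on a $2\rho_0$-neighborhood of it.

For $t=n\omega'+s$ with $0\le s<\omega'$, we have $G_t(\psi)=\Phi_s(\Pi^n\psi)-\Phi_s(\gamma_{\Theta(\psi)})$. Thus $\|G_t\|+\|DG_t\|\le Ce^{-\kappa t}$ on that neighborhood. For points of $U$ at distance less than $\rho_0$, the Lipschitz bounds follow by integration along the segment joining them. For other pairs they follow from the supremum bounds. ∎

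### 6.2 Two probabilistic estimates

We restart the mean-field equation at each integer time and record the largest local error:

$$\eta(t)=\max\Big\{\|Y_0-\phi\|,\ \sup_{k\in\mathbb N_0,\ k\le s\le\min(k+1,t)}\|Y_s-\Phi_{s-k}Y_k\|\Big\}.$$

This function is nondecreasing and 2-Lipschitz, and $\eta(\tau)$ is $\mathcal F_\tau$-measurable for $\tau\in\mathbb T$. The next lemma is the argument of Benaïm and Weibull (2003) and Aydogmus and Kang (2023), applied on unit intervals.

**Lemma 2.** *For all $N$, $T$ and $u>0$, we have $\Pr[\eta(T)\ge u]\le2d(1+T)e^{-cNu^2}$, with $c=c(d,K)$.*

*Proof.* For $\tau\le s\le\tau+\delta$ we have $\|F^N(Y_\tau)-F(Y_s)\|\le3K\delta$. By Grönwall's lemma, the error on $[k,k+1]$ is at most

$$e^K\Big(3K\delta+\max_{\tau\in\mathbb T\cap[k,k+1]}\Big\|\delta\sum_{k\le\tau'<\tau}\bar\xi_{\tau'}\Big\|\Big).$$

If $u\ge6Ke^K\delta$, then $\|Y_0-\phi\|<u$, and an error of size $u$ requires this maximum to be at least $ue^{-K}/2$. The maximal Azuma–Hoeffding inequality bounds the probability of that event by $2de^{-cNu^2}$. Now sum over the intervals. For smaller $u$, the quantity $Nu^2$ is bounded, and the claimed bound exceeds one if $c$ is small. ∎

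Write $\langle M\rangle$ for the sum of the conditional variances of the increments of a martingale $M$. If $M$ starts at zero, has increments bounded by $b$ and satisfies $\langle M\rangle\le w$, then (Freedman, 1975)

$$\Pr[\max|M|\ge u]\le2\exp\Big(-\frac{u^2}{2w+2bu/3}\Big). \tag{7}$$

**Lemma 3.** *Consider a sequence of finite martingales $M$ starting at zero, with increments bounded by $b$. Suppose that their terminal brackets equal $1+o(1)$, with a deterministic bound on the error. If $\lambda\to\infty$ and $b\lambda\to0$, then*
$$\log\Pr[M_{\rm end}\ge\lambda]\sim\log\Pr[\max|M|\ge\lambda]\sim-\lambda^2/2 .$$

*Proof.* The upper bounds follow from (7). Fix $\theta\in\mathbb R$. For an increment $Z$ with conditional variance $w$, Taylor expansion gives, uniformly,
$$\log\mathbb E[e^{\theta\lambda Z}\mid\text{past}]=\tfrac12\theta^2\lambda^2w\,(1+O(b\lambda)).$$
The associated exponential martingale has mean one, so $\lambda^{-2}\log\mathbb E e^{\theta\lambda M_{\rm end}}\to\theta^2/2$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $M_{\rm end}/\lambda$ satisfies a large deviation principle with speed $\lambda^2$ and rate $y^2/2$. Its lower bound on $(1,\infty)$ completes the proof. ∎

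### 6.3 Proof of Theorem 1

**(a)** For $k<t\le k+1$ we use the telescoping identity familiar from numerical analysis:

$$Y_t-x_t=[Y_t-\Phi_{t-k}Y_k]+\sum_{j=1}^k[\Phi_{t-j}Y_j-\Phi_{t-j}\Phi_1Y_{j-1}]+[\Phi_tY_0-\Phi_t\phi]. \tag{8}$$

Suppose that $\Lambda(T)\eta(T)<\varepsilon$. We claim that $\|Y_t-x_t\|\le\Lambda(T)\eta(T)$ for $t\le T$. This is clear at $t=0$. If it holds up to time $k$, then all the points $Y_j$ and $\Phi_1Y_{j-1}$ in (8) are within $2\varepsilon\le\rho$ of $x_j$. They belong to $\mathcal U_\rho$, so (8) proves the claim on the next interval. Thus $D(T)\ge\varepsilon$ implies $\eta(T)\ge\varepsilon/\Lambda(T)$, and Lemma 2 applies.

**(b)** Put $y=Y-x$ and $L=L(T)\ge1$. Since $\delta\le\varepsilon^2$ and $\varepsilon\le c$, we have $\|y_0\|<\varepsilon$. Hence $\|y_s\|\le\varepsilon$ for $s\le T_\varepsilon$. For such $s\in(\tau,\tau+\delta)$, Taylor's formula gives

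$$\dot y(s)=DF(x_s)y_s+\bar\xi_\tau+O(\varepsilon^2).$$

Fix $t\le T$ and a coordinate $i$. Define

$$g_\tau=\int_\tau^{\min(\tau+\delta,t)}R^i(t,s)\,ds,\qquad M^{t,i}=\sum_{\tau<t}\mathbf 1_{\{\tau<T_\varepsilon\}}\,g_\tau(\bar\xi_\tau).$$

By (3), $y^i(t)=M^{t,i}+O(L\varepsilon^2)$ on $\{t\le T_\varepsilon\}$. The summands are martingale differences bounded by $2L\delta$. Since $Q^N$ is a nonnegative quadratic form in $g$, Jensen's inequality and (2) bound their total conditional variance by $\delta(\sigma^2(T)+CL^2\varepsilon)$.

If $T_\varepsilon\le T$, let $t$ be the largest multiple of $\varepsilon^2$ not exceeding $T_\varepsilon$. Then $\|y(t)\|\ge\varepsilon-2\varepsilon^2$, so $|M^{t,i}|\ge\varepsilon(1-CL\varepsilon)$ for some $i$. There are at most $d(1+T/\varepsilon^2)$ possible pairs $(t,i)$. By (7), each contributes at most

$$2\exp\Big(-\frac{N\varepsilon^2(1-CL\varepsilon)^2}{2\sigma^2(T)+CL^2\varepsilon}\Big).$$

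The assertion follows because $\sigma^2(T)\le L^2$ and $(1-CL\varepsilon)^{-2}\le1+6CL\varepsilon$ when $CL\varepsilon\le1/2$.

**(c)** Part (b) gives $\liminf_{\varepsilon\to0}c_-\ge1/(2\sigma^2(T))$, which settles the case $\sigma(T)=0$. For the reverse bound it suffices, by a diagonal argument, to consider sequences with $\varepsilon\to0$ and $N\varepsilon^2\to\infty$. Constants may now depend on $T$.

Fix $t\le T$ and $i$ with $w=\int_0^tQ(x_s,R^i(t,s))\,ds>0$. In $M^{t,i}$, replace each term with $\tau\ge T_\varepsilon$ by $Q(x_\tau,g_\tau)^{1/2}$ times an independent random sign. Call the resulting sum $\widetilde M$. The step functions $Ng_\tau$ converge to $R^i(t,\cdot)$ in $L^2$. Together with (2), this shows that $\widetilde M$ has bracket $\delta(w+o(1))$, with a deterministic bound on the error.

On $\{D(T)<\varepsilon\}$ we have $\widetilde M=M^{t,i}<\varepsilon+C\varepsilon^2$. Apply Lemma 3 to $\widetilde M\sqrt{N/w}$, whose increments are $O(N^{-1/2})$. It gives

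$$\Pr[D(T)\ge\varepsilon]\ge\Pr[\widetilde M\ge\varepsilon+C\varepsilon^2]=\exp\Big(-(1+o(1))\frac{N\varepsilon^2}{2w}\Big).$$

Finally, choose $(t,i)$ with $w$ arbitrarily close to $\sigma^2(T)$. ∎

### 6.4 Proof of Theorem 2

#### 6.4.1 Reduction to the phase

Choose an integer $t_0$ such that $x_s\in U$ and $\|G_0(x_s)\|\le\rho_0/4$ for $s\ge t_0$. Shift $\gamma$ so that $\Theta(x_s)=s$ for these $s$. Lemma 1 gives $\|G_0(x_s)\|\le Ce^{-\kappa s}$, and (8) gives $\|Y_s-x_s\|\le C\eta(s)$ for $s\le t_0$.

Let $u_0\le\rho_0/4$ be a small constant. Suppose that $\eta(s)\le u_0$ and that the histories of $Y$ stay within $\rho_0/2$ of $\Gamma$ on $[t_0,s]$. We have $G_t\circ\Phi_{t'}=G_{t+t'}$ wherever both sides are defined. Hence, for $t_0\le k<s\le k+1$,

$$\begin{aligned}G_0(Y_s)-G_0(x_s)={}&[G_0(Y_s)-G_0(\Phi_{s-k}Y_k)]+\sum_{j=t_0+1}^k[G_{s-j}(Y_j)-G_{s-j}(\Phi_1Y_{j-1})]\\&+[G_{s-t_0}(Y_{t_0})-G_{s-t_0}(x_{t_0})].\end{aligned}$$

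All arguments lie in $U$, and the Lipschitz constants in Lemma 1(b) are summable. So the left side has norm at most $C\eta(s)$. In particular, $\operatorname{dist}(Y_s,\Gamma)\le\rho_0/4+Cu_0<\rho_0/2$. The same strict inequality holds at $t_0$. By continuity, the assumption on the distance to $\Gamma$ is therefore automatic as long as $\eta\le u_0$.

During this time let $W(s)$ be the continuous real lift of $\Theta(Y_s)-s$ with $|W(t_0)|\le C\eta(t_0)$. We have shown that

$$Y_s-x_s=\gamma_{s+W(s)}-\gamma_s+O(\eta(s)),\qquad Y_s=\gamma_{s+W(s)}+O(\eta(s)+e^{-\kappa s}). \tag{9}$$

Comparing $\Theta(Y_s)$ with $\Theta(\Phi_{s-k}Y_k)=\Theta(Y_k)+s-k$, and using continuity of the lift, we also get

$$|W(s)-W(k)|\le C\eta(s)\qquad(t_0\le k\le s\le k+1). \tag{10}$$

The function $\nu$ is even and $v_\gamma$-Lipschitz, and $\nu(a)=v_\gamma|a|+O(a^2)$. For a small $a_0>0$ it satisfies

$$\nu(a')-\nu(a)\ge v_\gamma(a'-a)/2\qquad(0\le a\le a'\le a_0). \tag{11}$$

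Indeed, for $0<a\le a_0$ choose $t$, $i$ and a sign with $\nu(a)=\pm(\gamma^i(t+a)-\gamma^i(t))\ge3v_\gamma a/4$. The mean value theorem and boundedness of $\ddot\gamma$ give $\pm\dot\gamma^i\ge v_\gamma/2$ on $[t,t+a_0]$, which implies (11). We take $\varepsilon_0=\nu(a_0)/2$. Then $\varepsilon/v_\gamma\le a(\varepsilon)\le2\varepsilon/v_\gamma$ for $\varepsilon\le\varepsilon_0$.

Let $T\ge t_0+\omega$ and $\eta(T)\le u_0$, and put $W^*=\max_{[t_0,T]}|W|$. Then

$$\nu(\min\{W^*,a_0\})-C\eta(T)\le D(T)\le\max_{|a|\le W^*}\nu(a)+C\eta(T). \tag{12}$$

The upper bound follows from (9) and the estimate on $[0,t_0]$. For the lower bound, note that $|W(t_0)|\le a_0$ if $u_0$ is small. So $|W|$ takes the value $\min\{W^*,a_0\}$ at some time. Choose an interval of length $\omega$ in $[t_0,T]$ containing that time. By (10), $W$ varies by $O(\eta(T))$ on it, and we maximize the first relation in (9) over this full period.

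#### 6.4.2 The phase martingale

Fix $u\le u_0/2$ and let $N$ be large. For $\tau\in\mathbb T$ with $\tau\ge t_0$ and $\eta(\tau)\le u$, the histories $Y_{\tau+\delta}$ and $\Phi_\delta Y_\tau$ agree outside $[-\delta,0]$. Integrating the mean-field equation over one step gives

$$Y_{\tau+\delta}-\Phi_\delta Y_\tau=\delta\,\iota_\delta\,\bar\xi_\tau+O(\delta^2).$$

Both histories are within $2\delta$ of $Y_\tau$. Expand $\Theta$ at $Y_\tau$ and use $\Theta(\Phi_\delta Y_\tau)=\Theta(Y_\tau)+\delta$. This yields

$$W(\tau+\delta)-W(\tau)=\delta\,q_\delta(Y_\tau)\bar\xi_\tau+O(\delta^2). \tag{13}$$

Define a martingale $M$ that vanishes up to time $t_0$. Its increment at $\tau\ge t_0$ is $\delta q_\delta(Y_\tau)\bar\xi_\tau$ if $\eta(\tau)\le u$, and is $\delta\sigma_\gamma$ times an independent random sign otherwise. All increments are $O(\delta)$. For integer $T>t_0$, summing (13) gives

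$$W^*=\max_{\tau\le T}|M(\tau)|+O(u+\delta T)\qquad\text{on }\{\eta(T)\le u\}. \tag{14}$$

Put $b(a)=Q(\gamma_a,q(a))$. This function is Lipschitz and periodic, with mean $\sigma_\gamma^2$. By (2), (9) and the uniform convergence of $q_\delta$ on $\Gamma$, an increment with $\eta(\tau)\le u$ has conditional variance

$$\delta^2\big[b(\tau+W(\tau))+O(u+e^{-\kappa\tau})+o(1)\big].$$

Here $o(1)$ is bounded by a deterministic quantity that depends only on $N$ and tends to zero.

On each full period during which $\eta\le u$, the phase $W$ is constant up to $O(u)$, by (10). The sum of $\delta\,b(\tau+W(\tau))$ over that period is thus $\omega\sigma_\gamma^2+O(u+\delta)$. The initial interval, one incomplete period and the exponential terms together contribute $O(1)$. Later increments have variance exactly $\delta^2\sigma_\gamma^2$. Consequently, on every sample path,

$$|N\langle M\rangle(\tau)-\sigma_\gamma^2\tau|\le C+(Cu+o(1))\tau\qquad(\tau\in\mathbb T). \tag{15}$$

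#### 6.4.3 Completion of the proof

**(a)** Increasing $T$ to an integer at least $t_0+\omega$ changes $1+T$ by a bounded factor. We may assume $\varepsilon\le1$, since $D(T)\le1$. We may also assume $N\varepsilon^2\ge C_1(1+T)$ for a large constant $C_1$, since otherwise the assertion holds by enlarging $C$. Then $N$ is large and $\delta T\le\varepsilon/C_1$.

Take $u=c_1\varepsilon$, choosing first $c_1$ small and then $C_1$ large. Lemma 2 gives

$$\Pr[\eta(T)>u]\le2d(1+T)e^{-cN\varepsilon^2}\le C\exp\big(-cN\varepsilon^2/(1+T)\big).$$

On the complementary event, (12) and (14) show that $D(T)\ge\varepsilon$ forces $\max_{\tau\le T}|M(\tau)|\ge\varepsilon/(2v_\gamma)$. There are at most $NT$ increments, each $O(\delta)$. The Azuma–Hoeffding inequality bounds this probability by $2\exp(-cN\varepsilon^2/T)$.

**(b) and (c)** By monotonicity in $T$, it suffices to treat integer $T$. Take $u=\varepsilon T^{-1/4}$. Since $\lambda^2$ is comparable to $N\varepsilon^2/T$, Lemma 2 gives

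$$\Pr[\eta(T)>u]\le2d(1+T)\exp(-c\lambda^2\sqrt T)=o(e^{-\lambda^2}).$$

In both cases $u=o(\varepsilon)$ and $\delta T\le C\varepsilon^2/\lambda^2=o(\varepsilon)$. Define $\widehat M(s)=M(\delta\lfloor sNT\rfloor)\sqrt{N/T}/\sigma_\gamma$ for $0\le s\le1$. By (11), (12) and (14), there is a deterministic sequence $h\to0$ such that, on $\{\eta(T)\le u\}$,

$$\{\max|\widehat M|\ge(1+h)\lambda\}\subset\{D(T)\ge\varepsilon\}\subset\{\max|\widehat M|\ge(1-h)\lambda\}.$$

By (15), $\langle\widehat M\rangle(s)\to s$ uniformly in $s$ and in the sample path. The increments of $\widehat M$ are $O((NT)^{-1/2})$, and $\lambda(NT)^{-1/2}=O(1/T)$. Lemma 3 now proves (b).

Vanishing jumps and convergence of the bracket also imply that $\widehat M$ converges in law to $B$ (Ethier and Kurtz, 1986, Theorem 7.1.4). Since $\max_{[0,1]}|B|$ has a continuous distribution, (c) follows. ∎

### 6.5 Proof of Theorem 3

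**(a)** Put $a=8\varepsilon/v$ and $\alpha=a/t$. Since $v\le1$, we have $a\le v/(3K)\le1/6$. Let $(\beta_\tau)_{\tau\in\mathbb T}$ be independent Bernoulli variables with mean $\alpha$, independent of $Y$. Define a continuous clock $\chi$ by $\chi(s)=s$ for $s\le0$ and $\dot\chi=1-\beta_\tau$ on $(\tau,\tau+\delta)$. The path $Y'=Y\circ\chi$ is $Y$ with idle steps inserted at random.

Let $Y''$ follow $Y'$ until the first grid time by which $Y'$ has deviated from $x$ by at least $\varepsilon$. Afterwards let it use the original protocol $p^N$.

*Relative entropy.* Write $P(\psi)$ for the law of a step from history $\psi$. Condition on the Bernoulli variables before $\tau$ and on $Y$ up to time $\chi(\tau)$. The next step of $Y'$ then has law $(1-\alpha)P(Y_{\chi(\tau)})$ plus mass $\alpha$ at zero. Let $J_\tau$ be the total inserted time in $[\tau-r,\tau]$. Since $Y$ is 2-Lipschitz,

$$\|Y'_\tau-Y_{\chi(\tau)}\|\le2J_\tau,\qquad\mathbb E J_\tau^2\le r^2\alpha^2+r\alpha\delta .$$

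Before the switch, $Y'_\tau\in\mathcal U_\rho$. By (H3), $P(Y'_\tau)$ gives mass at least $p_*$ to every possible step. Relative entropy is bounded by the chi-square divergence. The entropy of the above step law with respect to $P(Y'_\tau)$ is therefore at most $C(\alpha^2+J_\tau^2)$. After the switch the corresponding entropy is zero.

By convexity, conditioning only on the past of $Y''$ cannot increase the expected entropy. Let $\mathcal H$ be the relative entropy of the law of $Y''$ with respect to that of $Y$ on $[0,t]$. The chain rule gives

$$\mathcal H\le C(Nt+1)(\alpha^2+\alpha\delta)\le C\Big(1+\frac{N\varepsilon^2}{v^2t}\Big). \tag{16}$$

*The slowed path deviates.* Put $p=\Pr[D(t)\ge\varepsilon]$. We may assume $p\le1/4$. The lag $\ell=t-\chi(t)$ has mean $a$ and variance at most $a\delta$. By Chebyshev's inequality, it lies in $[a/2,3a/2]$ except with probability at most $4\delta/a\le1/4$.

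For such $\ell$ we have $\ell\le v/(2K)<t$. As $\dot x$ is $2K$-Lipschitz on $[0,\infty)$,

$$\|x(t)-x(t-\ell)\|\ge v\ell-K\ell^2\ge v\ell/2\ge2\varepsilon .$$

If also $D(t)<\varepsilon$, then $Y'(t)=Y(t-\ell)$ is more than $\varepsilon$ away from $x(t)$. Hence $Y'$, and therefore $Y''$, deviates by $\varepsilon$ by time $t$ with probability $p''\ge1/2$.

Projecting both path laws onto this event gives $p''\log(1/p)\le\mathcal H+\log2$. Thus $p\ge e^{-2\mathcal H}/4$, and (16) proves (a).

**(b)** There is an integer $n$ such that every interval of length $n$ in $[0,\infty)$ contains a time with $\|\dot x\|\ge1/n$. Otherwise, for each $n$, we would have $\|\dot x\|<1/n$ on some $[t_n-n,t_n]\subset[0,\infty)$. A subsequence of $x_{t_n}$ would then converge to a constant history at which $F$ vanishes. This would be an equilibrium in the limit set.

For $T\ge2n+2$, apply (a) at such a time $t\in[T-n,T]$. The claim follows from $t\ge T/2$ and $D(T)\ge D(t)$. ∎

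### 6.6 Separation times

*Proof of Corollary 1.* Let $x_*$ be the equilibrium. The solution operator and the fundamental solution of $\dot y=DF(x_*)y_t$ decay exponentially (Hale and Verduyn Lunel, 1993, Chapter 7). Treat $(DF(x_t)-DF(x_*))y_t$ as a forcing term, whose coefficient tends to zero in norm. Variation of constants and Grönwall's lemma give $\|y_t\|\le Ce^{-c(t-s)}\|y_s\|$ for the homogeneous equation along $x$, with continuous data at any time $s\ge0$.

The history of $R(\cdot,s)$ at time $s+r$ is continuous and bounded uniformly in $s$. Hence $\|V(t)\|\le Ce^{-ct}$ and $\|R(t,s)\|\le Ce^{-c(t-s)}$. So $L(T)$ and $\sigma^2(T)$ are bounded, and Theorem 1(b) gives the result. ∎

*Proof of Corollary 2.* For the limit law, apply Theorem 2(c) with $T=sN\varepsilon^2/(\sigma_\gamma^2v_\gamma^2)$, where $s>0$. Then $\lambda\to s^{-1/2}$, and Brownian scaling gives the claim. For the lower bound on the mean, Theorem 2(a) gives $\Pr[T_\varepsilon\le cN\varepsilon^2]\le1/2$ when $c$ is small and $N\varepsilon^2$ is large.

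For the upper bound, let $\zeta\ge T_\varepsilon$ be the first grid time with $D(\zeta)\ge\varepsilon$. Up to $\zeta$ we have $\|Y_s-x_s\|\le2\varepsilon$, and hence $\eta(s)\le u:=2(1+e^K)\varepsilon$. Since $\Theta$ is Lipschitz and $W$ is continuous, also $|W|\le C\varepsilon$ on $[t_0,\zeta]$. Construct $M$ with this value of $u$. By (13), on $\{t_0\le\tau<\zeta\}$,

$$\mathbb E[W(\tau+\delta)^2-W(\tau)^2\mid\mathcal F_\tau]\ge\langle M\rangle(\tau+\delta)-\langle M\rangle(\tau)-C\varepsilon\delta^2 .$$

Sum over $t_0\le\tau<\zeta_n$, where $\zeta_n=\max\{t_0,\min(\zeta,n)\}$, and use (15). For small $\varepsilon$ and large $N$ we obtain

$$C\varepsilon^2\ge\delta\big(\tfrac12\sigma_\gamma^2\,\mathbb E\zeta_n-C\big).$$

Letting $n\to\infty$ gives $\mathbb ET_\varepsilon\le C(N\varepsilon^2+1)$. ∎

### 6.7 Delayed replicator equations

*Proof of Proposition 1.* We first show that $q\not\equiv0$. For small $\alpha>0$, let $y(t)=\gamma((1+\alpha)t)$. Uniformly in $t$,

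$$y_t=\gamma_{(1+\alpha)t}+O(\alpha),\qquad\dot y(t)-F(y_t)=O(\alpha).$$

The first relation shows that the lift of $\Theta(y_t)$ grows at asymptotic rate $1+\alpha$. The expansion leading to (13) gives

$$\Theta(y_{t+\delta})-\Theta(y_t)=\delta+\delta\,q_\delta(y_t)\big(\dot y(t)-F(y_t)\big)+O(\delta^2).$$

If $q\equiv0$, then $q_\delta(y_t)=O(\alpha)+o(1)$. Summing and letting $\delta\to0$ would give the growth rate $1+O(\alpha^2)$. This is a contradiction for small $\alpha$, so the continuous function $q$ is nonzero on an interval.

Next suppose that $\dot\gamma(a)\ne0$ and $Q(\gamma_a,g)=0$. Then $g$ is constant on the steps of positive probability. The idle step has probability at least $\sum_i\gamma^i(a)^2>0$, so this constant is zero. As the cycle is interior, $g(e_i-e_j)=0$ whenever $f_i(\gamma_a)\ne f_j(\gamma_a)$. The payoffs are not all equal, since $F(\gamma_a)\ne0$. Two strategies with equal payoffs can therefore be compared through a third, and we conclude that $g=0$.

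Periodic solutions of delay equations with a continuous polynomial right side are analytic (Nussbaum, 1973). The zeros of $\dot\gamma$ are thus isolated. It follows that $Q(\gamma_a,q(a))>0$ on a set of positive measure. ∎

*Proof of Proposition 2.* The linearization of (5) at $z_*$ is $\dot y(t)=-kz_*(1-z_*)\,y(t-r)$. It is stable for $r<r_c$, so (i) follows from Corollary 1.

For (ii), put $y(t)=\operatorname{logit}z(rt)-\operatorname{logit}z_*$ and $\mu=rkz_*(1-z_*)$. Equation (5) becomes $\dot y(t)=-\mu\,g(y(t-1))$, where

$$g(y)=y+g_2y^2+g_3y^3+O(y^4),\qquad g_2=\frac{1-2z_*}2,\qquad g_3=g_2^2-\frac1{12}.$$

At $\mu=\pi/2$, the simple roots $\pm i\pi/2$ cross the imaginary axis transversally, and all other roots have negative real part. Balázs and Röst (2020) show that the first Lyapunov coefficient at this point is negative when

$$g_3<\frac{22\pi-8}{15\pi}\,g_2^2 .$$

This holds here, because the fraction exceeds one. The Hopf theorem (Diekmann et al., 1995, Chapter X) then gives a linearly stable cycle for $\mu$ slightly above $\pi/2$. The change of variables preserves Floquet multipliers and yields an interior cycle of (5). Proposition 1, Theorem 2 and Corollary 2 now apply. ∎

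## References

Alboszta, J. and Miękisz, J. (2004). Stability of evolutionarily stable strategies in discrete replicator dynamics with time delay. *J. Theor. Biol.* 231, 175–179.

Aydogmus, O. and Kang, Y. (2023). Deterministic approximation of a stochastic imitation dynamics with memory. arXiv:2306.01448.

Balázs, I. and Röst, G. (2020). Hopf bifurcation for Wright-type delay differential equations: the simplest formula, period estimates, and the absence of folds. *Commun. Nonlinear Sci. Numer. Simul.* 84, 105188.

Benaïm, M. and Weibull, J. W. (2003). Deterministic approximation of stochastic evolution in games. *Econometrica* 71, 873–903.

Bressloff, P. C. and MacLaurin, J. N. (2020). Phase reduction of stochastic biochemical oscillators. *SIAM J. Appl. Dyn. Syst.* 19. arXiv:1810.07851.

Darling, R. W. R. and Norris, J. R. (2008). Differential equation approximations for Markov chains. *Probab. Surv.* 5, 37–79.

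Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Di Terlizzi, I. and Baiesi, M. (2019). Kinetic uncertainty relation. *J. Phys. A* 52, 02LT03.

Diekmann, O., van Gils, S. A., Verduyn Lunel, S. M. and Walther, H.-O. (1995). *Delay Equations*. Springer.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Giacomin, G., Poquet, C. and Shapira, A. (2018). Small noise and long time phase diffusion in stochastic limit cycle oscillators. *J. Differential Equations* 264. arXiv:1512.04436.

Guckenheimer, J. (1975). Isochrons and phaseless sets. *J. Math. Biol.* 1, 259–273.

Gupta, C., López, J. M., Azencott, R., Bennett, M. R., Josić, K. and Ott, W. (2014). Modeling delay in genetic networks: from delay birth-death processes to delay stochastic differential equations. arXiv:1401.2682.

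Hale, J. K. and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Kotani, K., Yamaguchi, I., Ogawa, Y., Jimbo, Y., Nakao, H. and Ermentrout, G. B. (2012). Adjoint method provides phase response functions for delay-induced oscillations. *Phys. Rev. Lett.* 109, 044101.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* 7, 49–58.

Le Meur, A. (2026). Quantitative propagation of chaos for particle systems with memory and their long-time behaviour. arXiv:2609.10599.

Nussbaum, R. D. (1973). Periodic solutions of analytic functional differential equations are analytic. *Michigan Math. J.* 20, 249–255.

Pardoux, É. (2020). Moderate deviations and extinction of an epidemic. *Electron. J. Probab.* 25.

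Prodhomme, A. (2020). Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.

Sandholm, W. H. and Staudigl, M. (2018). Sample path large deviations for stochastic evolutionary game dynamics. *Math. Oper. Res.* 43. arXiv:1511.07897.

Traulsen, A., Claussen, J. C. and Hauert, C. (2005). Coevolutionary dynamics: from finite to infinite populations. *Phys. Rev. Lett.* 95, 238701.

Wang, S.-C., Yu, J.-R., Kurokawa, S. and Tao, Y. (2017). Imitation dynamics with time delay. *J. Theor. Biol.* 420, 8–11.

Xue, X. (2019). Moderate deviations of density-dependent Markov chains. arXiv:1908.03762.

Zheng, J. and Lu, Z. (2026). Kinetic and clock uncertainty relations in general non-Markovian jump dynamics. arXiv:2611.41900.
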